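# MINIMAX RATES FOR INDIVIDUAL EDGES IN SPARSE AND DENSE MIXED FREQUENCY VECTOR AUTOREGRESSIVE MODELS WITH GEOMETRIC DAMPENING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the stable Gaussian lag-one mixed-frequency vector autoregression of Chakraborty, Khare and Michailidis (2023) without a minimum signal condition. Its dampening structure supplies instruments for the monthly series. If the error covariance is block diagonal and the instruments have positive strength, an edge between two monthly series is absent exactly when their 3×3 lagged cross-covariance is symmetric. This criterion needs no sparsity. For a known dampening parameter, we show that the minimax rate for an edge from a monthly series to another series is

$$n^{-1/2}+\min\{r^2,\ (n^{-1/2}+\rho r)/\kappa\},\qquad r^2=\min(1,\ b\log k/n).$$

Here $k$ is the number of series, $b$ the row sparsity, $\rho$ the size of the error cross-correlations, and $\kappa$ the instrument strength. For $\rho=0$, fixed $\kappa>0$ and $b\log k=o(n)$, we find the exact asymptotic minimax variance on either side of $b\asymp\sqrt n/\log k$. Equation-by-equation methods, including the pseudo-posterior with any prior that is independent across equations, cannot improve on $n^{-1/2}+r^2$. The rates assume that $k$ is large and $(\log k)/n$ is small. The lower bounds also assume $\min(b,n/\log k)\le k^\nu$ for some $\nu<1/2$.

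*Key words and phrases:* Instrumental variables, minimax lower bound, mixed frequencies, pseudo-likelihood, Robins–Ritov phenomenon, sparsity.

## 1. Introduction

Macroeconomic panels combine monthly and quarterly indicators, and a common goal is to decide which indicator leads which. The answer is usually read from the transition matrix of a large vector autoregressive (VAR) model fitted under a sparsity assumption. There is evidence, however, that such data contain many small effects (Cross, Hou and Poon (2020); Giannone, Lenza and Primiceri (2021)). It is therefore useful to know how accurately one edge can be learned when the other edges are numerous and too weak to detect.

Ghysels (2016) handles mixed frequencies by stacking the three monthly values of each quarter. Chakraborty, Khare and Michailidis (2023), henceforth CKM, tie the resulting coefficients together through a geometric dampening parameter $\theta$. They combine spike-and-slab priors with a pseudo-likelihood that ignores error correlations between different series, building on Ghosh, Khare and Michailidis (2021). For fixed $\theta$, their Theorems 1 and 2 give strong selection consistency and a Frobenius rate, under conditions on sparsity and signal strength. Dampening is introduced there to reduce the number of parameters, which it does by a factor of at most nine. One might expect it to affect only constants.

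Three strands of work bear on inference for a single edge.

The first debiases regularized VAR estimates (Zheng and Raskutti (2019); Krampe, Kreiss and Paparoditis (2021); Deshpande, Javanmard and Mehrabi (2023); Adamek, Smeekes and Wilms (2023)). These root-$n$ results require sparsity. For example, online debiasing requires $o(\sqrt n/\log k)$ nonzero entries per row.

The second identifies the limits of such methods for independent data (Ren et al. (2015); Cai and Guo (2017)). The rate for a regression coefficient is $n^{-1/2}+b\log k/n$ when the design covariance is unknown. It can improve to $n^{-1/2}$ when that covariance is known or has a suitably sparse inverse (Javanmard and Montanari (2018); Bradic, Fan and Zhu (2022)). In a VAR, the design covariance depends on the unknown transition matrix, so neither property is generally available.

The third identifies effects in the presence of hidden series, using non-Gaussian errors or exclusion restrictions (Geiger et al. (2015)), or separate instrumental series (Thams et al. (2024)).

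We show that dampening changes the attainable rates, and we determine by how much. Certain contrasts of the three monthly values are observed innovations, and they also enter the next quarter's equations. With block diagonal errors and instruments of fixed positive strength, they give root-$n$ estimates of edges leaving monthly series, however dense the transition matrix is. Our main result is a lower bound, with a matching estimator, that describes how this advantage is lost as the instruments weaken or the errors become cross-correlated. The same construction gives exact efficiency bounds and shows that the pseudo-posterior of CKM cannot use this information. As in Cai and Guo (2017), the lower bounds require the number of series to be large relative to the sparsity.

Section 2 describes the model and its contrasts, and Section 3 defines the estimators. Section 4 presents the minimax results, and Section 5 treats the pseudo-posterior. All proofs are given in the Supplementary Material that follows.

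## 2. The Dampened VAR Model and Its Within-Quarter Contrasts

There are $k=k_1+k_2$ series, of which $k_1$ are monthly and $k_2$ are quarterly. For a monthly series, $y_i^t\in\mathbb R^3$ lists its values in quarter $t$, latest month first, and

$$u_i=u=(\theta^2,\theta,1)',\qquad v_i=v=(1,\theta,\theta^2)'.$$

For a quarterly series, $y_i^t$ is a scalar and $u_i=v_i=1$. With one lag, model (2.6)–(2.7) of CKM is

$$y_i^{t+1}=u_i\sum_{j=1}^k a_{ij}x_j^t+\varepsilon_i^{t+1},\qquad x_j^t=v_j'y_j^t. \tag{2.1}$$

Equivalently, $y^{t+1}=Wy^t+\varepsilon^{t+1}$ with $W=UAV'$, where $U=\operatorname{diag}(u_1,\dots,u_k)$ and $V=\operatorname{diag}(v_1,\dots,v_k)$. The errors are i.i.d. $N(0,\Sigma)$, and $\Sigma$ has blocks $\Sigma_{ij}$. We observe $y^0,\dots,y^n$ from the stationary process.

The $i$th row of $A$ is $a_i'$, and the pair $(i,j)$ denotes the possible edge from source $j$ to target $i$. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean or operator norm.

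Let $H$ be a $3\times2$ matrix whose columns form an orthonormal basis of $u^\perp$. For monthly $j$, the *contrasts*

$$w_j^t=H'y_j^t=H'\varepsilon_j^t$$

are white noise, whatever the value of $A$. They are common-feature combinations in the sense of Engle and Kozicki (1993). Define

$$K_j=\operatorname{Var}(w_j^t)=H'\Sigma_{jj}H,\qquad \pi_j=\operatorname{Cov}(w_j^t,x_j^t)=H'\Sigma_{jj}v.$$

For a series of either frequency, put $\sigma_j^2=v_j'\Sigma_{jj}v_j$ and $J_j=u_j'\Sigma_{jj}^{-1}u_j$. The *instrument strength* $\kappa_j\ge0$ of a monthly series is given by

$$\kappa_j^2=\pi_j'K_j^{-1}\pi_j=\sigma_j^2-\frac{(u'v)^2}{J_j}. \tag{2.2}$$

The second equality follows from $HK_j^{-1}H'=\Sigma_{jj}^{-1}-\Sigma_{jj}^{-1}uu'\Sigma_{jj}^{-1}/J_j$. For $\Sigma_{jj}=I$,

$$\kappa_j^2=\frac{(1-\theta^2)^2(1+4\theta^2+\theta^4)}{1+\theta^2+\theta^4}\asymp(1-\theta)^2. \tag{2.3}$$

For $0<\theta<1$, the strength is positive whenever $\Sigma_{jj}$ is Toeplitz, as in the main simulation design of CKM. Indeed, $\kappa_j=0$ means that $\Sigma_{jj}v=\lambda u$ for some $\lambda>0$. Reversing the coordinates gives $\Sigma_{jj}u=\lambda v$. Then $u-v$ would be an eigenvector with a negative eigenvalue.

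### 2.1. The parameter space

Fix $M\ge4$, $\theta_*\in(0,1)$ and $\nu\in(0,1/2)$, and let $\theta\in[\theta_*,1)$. The constant $k_0$ and all constants $c,C$, with or without subscripts, are positive and depend only on $(M,\theta_*,\nu)$. For a given $\theta$, let $\mathcal P(b,\rho,\kappa)$ be the class of models that satisfy the following conditions.

**B1.** The eigenvalues of $\Sigma$ lie in $[1/M,M]$, the spectral radius of $W$ is less than one, and $\min_{|z|=1}\lambda_{\min}\{(I-Wz)^*(I-Wz)\}\ge1/M$.

**B2.** Each row of $A$ has at most $b$ nonzero entries.

**B3.** $\|\Sigma-\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{kk})\|\le\rho$.

**B4.** $\kappa_j\ge\kappa$ for every monthly $j$.

Condition B1 uses the stability measure of Basu and Michailidis (2015). The choice $b=k$ imposes no sparsity. The choice $\rho=0$ is the case in which the pseudo-likelihood of CKM is correctly specified.

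Throughout, $\kappa$ is *admissible*, meaning that it is the value given by (2.2) for some block $\Omega$ with eigenvalues in $[2/M,M/2]$. For example, the value given by (2.3) is admissible.

We use two conditions on the dimensions, with $k_0$ sufficiently large and $c_0$ sufficiently small.

**D1.** $k\ge k_0$, $\log k\le c_0n$ and $2\le b\le k$.

**D2.** $\min(b,n/\log k)\le k^\nu$.

Condition D2 is needed only for the lower bounds. It holds for every $b$ if $n\le k^\nu$.

## 3. Instrumental Estimation of Individual Edges

As in the theorems of CKM, $\theta$ is treated as known here. For $m\le n$, let the pilot estimate $\tilde a_i$ be a Dantzig selector (Candès and Tao (2007)). That is, it minimizes $\|a\|_1$ subject to

$$\Big\|\frac1m\sum_{t=0}^{m-1}x^t\Big(\frac{u_i'y_i^{t+1}}{\|u_i\|^2}-a'x^t\Big)\Big\|_\infty\le C_1\sqrt{\frac{\log k}{m}}. \tag{3.1}$$

If $b\log k>c_1m$, we set $\tilde a_i=0$ instead. The constants are fixed in Lemma S2.

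Let $\hat\Gamma_i=n^{-1}\sum_{t<n}y_i^t(y_i^t)'$ and $\hat d_i=\hat\Gamma_i^{-1}u_i/(u_i'\hat\Gamma_i^{-1}u_i)$. Given an instrument sequence $z^t$, define

$$\hat a_{ij}=\frac{\sum_t z^t\big(\hat d_i'y_i^{t+1}-\sum_{l\ne j}\tilde a_{il}x_l^t\big)}{\sum_t z^tx_j^t}. \tag{3.2}$$

The estimate is set to zero when this expression is undefined. We use three instruments.

**Contrast instrument.** For monthly $j$ and $m<t<n$, take $z^t=\hat\pi_j'\hat K_j^{-1}w_j^t$. Here $\hat\pi_j$ and $\hat K_j$ are the averages of $w_j^tx_j^t$ and $w_j^t(w_j^t)'$ over these times.

**Residual instrument.** For $1\le t<n$, take $z^t=x_j^t-(u_j'v_j)\tilde a_j'x^{t-1}$.

**Sign instrument.** Put $\lambda=\{\log(2k)/n\}^{1/2}$, and let $\bar x_l^t$ be $x_l^t$ clipped to $[-1/(2\lambda),1/(2\lambda)]$. Start from weights $G_{l,\pm}^0=1$ for $l\ne j$. For $0\le t<n$, set

$$q^t=\frac{\sum_{l\ne j}(G_{l,+}^t-G_{l,-}^t)\bar x_l^t}{\sum_{l\ne j}(G_{l,+}^t+G_{l,-}^t)},\qquad z^t=\operatorname{sign}\Big(x_j^t-\frac{c_2q^t}{\lambda}\Big),\qquad G_{l,\pm}^{t+1}=G_{l,\pm}^t(1\pm\lambda z^t\bar x_l^t),$$

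where $\operatorname{sign}(0)=1$ and $c_2$ is fixed in Section S3.

The sign instrument covers the cases in which the contrasts are weak or contaminated. Its update is the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz (2007). The idea of debiasing with weights that do not use future data is taken from Deshpande, Javanmard and Mehrabi (2023).

## 4. High-Dimensional Theoretical Results

For a nonempty set $\mathcal E$ of pairs, write $L=\log(2|\mathcal E|)$. For monthly $i$ and $j$, let

$$C_{ij}=\operatorname{Cov}(y_i^{t+1},y_j^t),\qquad \hat C_{ij}=\frac1n\sum_{t<n}y_i^{t+1}(y_j^t)'.$$

**Theorem 1 (Pairwise Selection Without Sparsity).** *Assume B1, and let $\Sigma$ be block diagonal.*

*(a) For all monthly $i$ and $j$,*

$$C_{ij}-C_{ij}'=a_{ij}\,(uv'\Sigma_{jj}-\Sigma_{jj}vu'). \tag{4.1}$$

*If $\kappa_j>0$, then $a_{ij}=0$ if and only if $C_{ij}$ is symmetric.*

*(b) Let $\mathcal E$ consist of pairs of monthly series, with $L\le cn$. Select the pairs for which $\|\hat C_{ij}-\hat C_{ij}'\|_F>C\sqrt{L/n}$. With probability at least $1-1/(10|\mathcal E|)$, no selected pair has $a_{ij}=0$, and every pair in $\mathcal E$ with $\kappa_j|a_{ij}|>2C\sqrt{ML/n}$ is selected.*

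This rule does not use $\theta$. It also uses no series other than $i$ and $j$, so the remaining series of the model may be unobserved and arbitrarily numerous.

We next determine the best possible accuracy. Let $\mathcal E$ be a set of pairs with $i\ne j$ whose sources all have the same frequency. Put $\kappa_{\mathcal E}=\kappa$ for monthly sources and $\kappa_{\mathcal E}=0$ for quarterly sources. Define

$$r^2=\min\Big(1,\frac{b\log k}{n}\Big),\qquad \Psi=\sqrt{\frac Ln}+\min\Big\{r^2,\ \frac{\sqrt{L/n}+\rho r}{\kappa_{\mathcal E}}\Big\}, \tag{4.2}$$

where the ratio is infinite if $\kappa_{\mathcal E}=0$.

**Theorem 2 (Minimax Rate).** *Assume D1, and write $\mathcal P=\mathcal P(b,\rho,\kappa)$.*

*(a) There is an estimator, depending on $\theta$ and on the parameters of the class, such that*

$$\sup_{P\in\mathcal P}P\Big(\max_{(i,j)\in\mathcal E}|\hat a_{ij}-a_{ij}|>C\Psi\Big)\le\frac1{10|\mathcal E|}.$$

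*(b) Assume also D2. There is a model $P_0\in\mathcal P$ with $a_{ij}=0$ on $\mathcal E$ such that every test $\varphi$ satisfies*

$$\mathbb E_{P_0}\varphi+\sup\Big\{\mathbb E_P(1-\varphi):\ P\in\mathcal P,\ \max_{(i,j)\in\mathcal E}|a_{ij}|\ge c\Psi\Big\}\ge0.9.$$

*In particular, every estimator has maximal error at least $c\Psi/2$ on $\mathcal E$, with probability at least $0.45$, under some $P\in\mathcal P$.*

Thus $\Psi$ is also the threshold for selection. Thresholding the estimator in (a) finds all edges larger than $2C\Psi$ without false edges. By (b), no method can do this reliably for edges of size $c\Psi$. The lower bound continues to hold if $\theta$ is unknown. Table 1 lists special cases.

**Table 1.** Minimax rate for one edge under D1 and D2.

| Source | Error cross-correlation | Rate |
|---|---|---|
| Monthly, $\kappa\asymp1$ | $\rho=0$ | $n^{-1/2}$, for every $b$ |
| Monthly, $\kappa$ as in (2.3) | $\rho=0$ | $n^{-1/2}+\min\{r^2,\ n^{-1/2}/(1-\theta)\}$ |
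| Monthly, $\kappa\asymp1$ | any $\rho$ | $n^{-1/2}+r\min(r,\rho)$ |
| Quarterly | any $\rho$ | $n^{-1/2}+r^2$ |

The last row has the familiar regression form, and the other rows measure the gain from dampening. The third row also gives the cost of the correlations that the pseudo-likelihood ignores. For $\kappa\asymp1$, root-$n$ estimation is possible if and only if

$$\min\Big\{\frac{b\log k}{\sqrt n},\ \rho\sqrt{\min(b\log k,\,n)}\Big\}=O(1).$$

In the first row, sparsity does not affect the rate. The next result shows that it does affect the constant.

**Theorem 3 (Exact Efficiency Bounds).** *Fix $\theta$ and $\kappa>0$. Let $j$ be monthly and $i\ne j$, and let $n,k\to\infty$ under D1 and D2. Consider either of the following regimes.*

*(i) $b\log k=o(\sqrt n)$, with $\mathcal I(P)=J_i\sigma_j^2$.*

*(ii) $\sqrt n=o(b\log k)$ and $b\log k=o(n)$, with $\mathcal I(P)=J_i\kappa_j^2$.*

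*Then, for every $\tau>0$, with $\Phi$ the standard normal distribution function,*

$$\inf_{\hat a}\ \sup_{P\in\mathcal P(b,0,\kappa)}P\Big(\sqrt{n\,\mathcal I(P)}\,|\hat a-a_{ij}|>\tau\Big)\longrightarrow2\{1-\Phi(\tau)\}.$$

*The limit is attained by (3.2), with the residual instrument in (i) and the contrast instrument in (ii).*

Beyond $b\asymp\sqrt n/\log k$, only the variation in $x_j^t$ explained by the contrasts can be used in the worst case. For $\Sigma_{jj}=I$, the variance increases by the factor $\sigma_j^2/\kappa_j^2$. This factor is about $1.01$, $1.48$ and $8.17$ at $\theta=0.2$, $0.5$ and $0.8$, the values simulated by CKM.

The main step in the lower bounds is Lemma S3. It averages over sparse supports, as in Ren et al. (2015) and Cai and Guo (2017). Those arguments perturb a covariance matrix freely, which is not possible here when $\rho=0$. We instead create confounding through many lagged paths with weak edges, and calculate the part of $a_{ij}$ that remains visible in the contrasts.

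## 5. Implications for the Pseudo-Posterior Distribution

Call a statistic *equation-wise* for equation $i$ if it depends on the data only through $(y_i^t,x^t)_{0\le t\le n}$.

For fixed $\theta$, the pseudo-likelihood (3.3) of CKM is a product over equations. Its $i$th factor involves only $(a_i,\Sigma_{ii})$ and these data. Hence the pseudo-posterior of $a_i$ is equation-wise under every prior that makes the pairs $(a_l,\Sigma_{ll})$ independent. This includes the prior of CKM with any nonrandom hyperparameters.

Put $\chi_k=\frac12\{\exp(48k^{\nu-1/2})-1\}^{1/2}$, which tends to zero as $k\to\infty$.

**Theorem 4 (Limit of Equation-Wise Methods).** *Assume D1 and D2, and let $i\ne j$. There are models $P^{(a)}\in\mathcal P(b,0,\kappa)$, indexed by $|a|\le cr^2$, with the following properties.*

*(a) Under $P^{(a)}$, each row of $A$ has at most one nonzero entry, $a_{ij}=a$, and all other nonzero entries equal $1/12$.*

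*(b) Let $|a|,|a'|\le cr^2$, and let $\varphi\in[0,1]$ be equation-wise for equation $i$. Then some $P\in\mathcal P(b,0,\kappa)$ has $a_{ij}=a'$ and*

$$\mathbb E_P\varphi\ge\mathbb E_{P^{(a)}}\varphi-\chi_k.$$

*The minimax rate for $a_{ij}$ over $\mathcal P(b,0,\kappa)$ among equation-wise estimators is $n^{-1/2}+r^2$, whatever the value of $\kappa$.*

For example, let $i$ and $j$ be monthly, $\kappa\asymp1$, $b=k$ and $n\le k^\nu$, so that $r=1$. Take $\varphi$ to be the pseudo-posterior probability that $a_{ij}=0$. If it tends to one in the very sparse models $P^{(0)}$, it also tends to one along models in which $a_{ij}$ is a fixed positive constant. Exchanging the roles of $a$ and $a'$ gives the corresponding statement for false edges. In all these models, the contrast instrument estimates $a_{ij}$ at rate $n^{-1/2}$.

This loss occurs although the pseudo-likelihood is correctly specified. It is an instance of the phenomenon described by Robins and Ritov (1997): a factorized likelihood with independent priors ignores what is known about how the regressors were generated. It does not contradict the theorems of CKM, because the unfavorable models contain edges too weak to be selected. Priors that couple the equations are not covered by Theorem 4, but they remain subject to the lower bounds of Theorems 2 and 3.

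## Supplementary Material

### S1. Preliminary bounds

Let $\mathcal F_t=\sigma(\varepsilon^s:s\le t)$. Write $x^t=f^t+\eta^t$, where $\eta^t=V'\varepsilon^t$ and $f^t$ is $\mathcal F_{t-1}$-measurable. Angle brackets denote averages over the relevant time interval.

By B1, the spectral density of $y^t$ has norm at most $M^2/(2\pi)$. The covariance matrix of any finite stretch of the process therefore has norm at most $M^2$. Since $I\preceq V'V\preceq3I$, we have $\operatorname{Var}(x^t)\succeq\operatorname{Var}(\eta^t)\succeq I/M$. By (2.1) and $\|u_i\|\ge1$,

$$\|a_i\|^2/M\le\operatorname{Var}(a_i'x^t)\le M^2. \tag{S1.1}$$

**Lemma S1.** *Assume B1, and consider averages over $m$ consecutive times.*

*(a) Let each of $X^t$ and $Y^t$ have the form $\alpha'y^{t+h}+\beta'\varepsilon^{t+h}$, with its own nonrandom $h,\alpha,\beta$ and $\|\alpha\|,\|\beta\|\le2$. For $0<\tau\le m$,*

$$P\big(|\langle XY\rangle-\mathbb EX^tY^t|>C\sqrt{\tau/m}\big)\le4e^{-\tau}.$$

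*(b) Let $X^t$ be $\mathcal F_{t-1}$-measurable, and let $Y^t=\beta'\varepsilon^t$ with $\|\beta\|\le1$. For $D,\tau>0$,*

$$P\big(|\langle XY\rangle|>D\sqrt{2M\tau/m},\ \langle X^2\rangle\le D^2\big)\le2e^{-\tau}.$$

*Proof.* Let $Z\in\mathbb R^m$ be centered Gaussian with covariance norm at most $D$. Lemma 1 of Laurent and Massart (2000) gives $|\|Z\|^2-\mathbb E\|Z\|^2|\le2D(\sqrt{m\tau}+\tau)$ with probability at least $1-2e^{-\tau}$. Applying this to $X+Y$ and $X-Y$ proves (a).

For (b), the process $\exp\{s\sum X^tY^t-s^2M\sum(X^t)^2/2\}$ is a supermartingale for every real $s$. Apply Markov's inequality and optimize over $s$. ∎

**Lemma S2.** *Assume B1 and B2. Choose $C_1$ large and $c_1\le1$ small, and suppose that $b\log k\le c_1m$. Put*

$$\Delta=8MC_1\sqrt{b\log k/m},\qquad \mathcal D=\{\delta:\|\delta\|\le\Delta,\ \|\delta\|_1\le2\sqrt b\,\Delta\}.$$

*With probability at least $1-Ck^{-3}$, we have $a_i-\tilde a_i\in\mathcal D$ for every $i$, and*

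$$\sup_{\delta\in\mathcal D}\frac1n\sum_{t<n}\{(\delta'x^t)^2+(\delta'f^t)^2\}\le C\Delta^2. \tag{S1.2}$$

*Proof.* For symmetric $B$, let $\|B\|_{(b)}$ be the largest norm of a principal submatrix of order at most $2b$. Split a vector $\delta$ into blocks of $b$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|\delta\|+\|\delta\|_1/\sqrt b$. Hence

$$|\delta'B\delta|\le\|B\|_{(b)}\big(\|\delta\|+\|\delta\|_1/\sqrt b\big)^2. \tag{S1.3}$$

Take $1/4$-nets of the unit spheres on all supports of size $\min(2b,k)$. Together they contain at most $(9k)^{2b}$ vectors. Apply Lemma S1(a) to these vectors with $\tau=Cb\log k$. With probability at least $1-Ck^{-3}$, the sample second-moment matrices of $x^t$ and $f^t$, over the first $m$ or the first $n$ times, are within $1/(18M)$ of their means in $\|\cdot\|_{(b)}$. Together with (S1.3), this gives (S1.2).

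By Lemma S1(a) with $\tau=5\log k$, every $a_i$ satisfies (3.1), except on an event of probability $Ck^{-3}$. For $\delta=a_i-\tilde a_i$, the inequality $\|\tilde a_i\|_1\le\|a_i\|_1$ then gives $\|\delta\|_1\le2\sqrt b\|\delta\|$. By (S1.3) and the feasibility of both vectors,

$$\frac{\|\delta\|^2}{2M}\le\frac1m\sum_{t<m}(\delta'x^t)^2\le2C_1\sqrt{\frac{\log k}{m}}\,\|\delta\|_1\le4C_1\sqrt{\frac{b\log k}{m}}\,\|\delta\|.$$

Thus $\delta\in\mathcal D$. ∎

### S2. Proof of Theorem 1

Write $y_j^t=u\,a_j'x^{t-1}+\varepsilon_j^t$. Block diagonality gives $\operatorname{Cov}(x_l^t,\varepsilon_j^t)=1\{l=j\}v'\Sigma_{jj}$. Therefore

$$C_{ij}=u\operatorname{Cov}(a_i'x^t,y_j^t)=\operatorname{Cov}(a_i'x^t,a_j'x^{t-1})\,uu'+a_{ij}\,uv'\Sigma_{jj}.$$

The first term is symmetric, which proves (4.1). For every $z\in\mathbb R^3$, we have $\|uz'-zu'\|_F^2=2\|u\|^2\|H'z\|^2$. Hence

$$\|C_{ij}-C_{ij}'\|_F^2=2a_{ij}^2\|u\|^2\|\pi_j\|^2\ge2a_{ij}^2\kappa_j^2/M.$$

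This completes (a).

For (b), apply Lemma S1(a) with $\tau=10L$ to the $9|\mathcal E|$ entries of the matrices $\hat C_{ij}$. With the stated probability, each $\hat C_{ij}-\hat C_{ij}'$ is within $C\sqrt{L/n}$ of its mean in Frobenius norm. The two assertions follow from (4.1) and the last display. ∎

### S3. Proofs of the upper bounds

Let $\delta$ be $a_i-\tilde a_i$ with its $j$th coordinate replaced by zero. This operation preserves membership in $\mathcal D$. Since $\hat d_i'u_i=1$,

$$\hat a_{ij}-a_{ij}=\frac{\langle z^t\,\delta'x^t\rangle+\hat d_i'\langle z^t\varepsilon_i^{t+1}\rangle}{\langle z^tx_j^t\rangle}. \tag{S3.1}$$

**Proof of Theorem 2(a).** Take $m=\lfloor n/2\rfloor$. If the pilot is set to zero, put $\Delta=M^{3/2}$ and note that $r\ge c$. By (S1.1) or Lemma S2, we then have $\|\delta\|\le\Delta\le Cr$ in both cases.

Below we use $O(|\mathcal E|)$ deviation bounds with $\tau=CL$, and other events whose total failure probability is at most $Ck^{-3}$. Since $|\mathcal E|\le k^2$, D1 allows the overall failure probability to be made at most $1/(10|\mathcal E|)$. In particular, Lemma S1(a) gives $\|\hat d_i\|\le C$ for every target in $\mathcal E$.

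*Step 1: the bound $C(\sqrt{L/n}+\rho r)/\kappa$ for monthly sources, when $\kappa>0$.* If $\kappa\le C_2\sqrt{L/n}$, the zero estimator attains this bound by (S1.1). Otherwise, use the contrast instrument. For $C_2$ large, Lemma S1(a) shows that $\hat K_j$ has eigenvalues in $[1/(2M),2M]$ and that $\|\hat\pi_j\|\ge\kappa/(2\sqrt M)$. The denominator of (S3.1) is $\hat\pi_j'\hat K_j^{-1}\hat\pi_j$, so

$$|\hat a_{ij}-a_{ij}|\le\frac C\kappa\Big\{\|\langle w_j^t(\varepsilon_i^{t+1})'\rangle\|+\|\langle w_j^t\,\delta'f^t\rangle\|+\|\langle w_j^t\,\delta'\eta^t\rangle\|\Big\}. \tag{S3.2}$$

The first norm is at most $C\sqrt{\tau/n}$ by Lemma S1(a).

For the second, $\delta$ is $\mathcal F_m$-measurable and $t>m$. Also $\langle(\delta'f^t)^2\rangle\le C\Delta^2$. This follows from (S1.2), or from Lemma S1(a) when the pilot is zero and $\delta$ is nonrandom. Lemma S1(b) bounds the second norm by $C\Delta\sqrt{\tau/n}$.

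For the third, condition on $\mathcal F_m$. Since $\delta_j=0$, the summands are i.i.d. with mean $H'\sum_{l\ne j}\Sigma_{jl}v_l\delta_l$. By B3, this mean has norm at most $\sqrt3\rho\Delta$. Lemma S1(a) bounds the deviation from it by $C\Delta\sqrt{\tau/n}$. Substituting into (S3.2) completes the step.

*Step 2: the bound $C(\sqrt{L/n}+r^2)$ for all sources.* If $b\log k>c_1m$, the zero estimator suffices. Otherwise, use the sign instrument. By Lemma S1(a), $\max_l\langle(x_l^t)^2\rangle\le C_3$. Put

$$c_2=\{16\sqrt M(3C_3+1)\}^{-1},\qquad B=\max_{l\ne j}|\langle z^tx_l^t\rangle|.$$

The total weight starts below $2k$ and is multiplied by $1+\lambda z^tq^t$ at time $t$. Each individual weight is positive and at most the total. Using $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$, we obtain, for each $l\ne j$ and either sign,

$$\log(2k)+\lambda\sum_tz^tq^t\ge\pm\lambda\sum_tz^t\bar x_l^t-\lambda^2\sum_t(\bar x_l^t)^2.$$

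Since $|x_l^t-\bar x_l^t|\le2\lambda(x_l^t)^2$, it follows that

$$\langle z^tq^t\rangle\ge B-(3C_3+1)\lambda. \tag{S3.3}$$

Condition on $\mathcal F_{t-1}$ and $(x_l^t)_{l\ne j}$. Then $q^t$ is fixed, and $x_j^t$ is Gaussian with variance at least $1/M$. Therefore

$$P\big(|x_j^t-c_2q^t/\lambda|\le1/(4\sqrt M)\mid\mathcal F_{t-1}\big)\le1/4.$$

By the Azuma–Hoeffding inequality, this event occurs at no more than half of the times, except with probability $e^{-n/8}\le k^{-4}$. Hence $\langle|x_j^t-c_2q^t/\lambda|\rangle\ge1/(8\sqrt M)$. Combining this with (S3.3),

$$\sqrt{C_3}\ge\langle z^tx_j^t\rangle=\Big\langle\Big|x_j^t-\frac{c_2q^t}\lambda\Big|\Big\rangle+\frac{c_2}{\lambda}\langle z^tq^t\rangle\ge\frac1{16\sqrt M}+\frac{c_2B}\lambda.$$

Thus the denominator of (S3.1) is at least $c$, and $B\le C\lambda$. Consequently,

$$|\langle z^t\delta'x^t\rangle|\le B\|\delta\|_1\le Cr^2.$$

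Finally, $z^t$ is an $\mathcal F_t$-measurable sign, so $\langle z^t\varepsilon_i^{t+1}\rangle$ is exactly $N(0,\Sigma_{ii}/n)$. It contributes at most $C\sqrt{L/n}$.

Choosing the estimator with the smaller of the two bounds proves Theorem 2(a). ∎

**Attainment in Theorem 3.** All stochastic orders below are uniform over the class. Since $\operatorname{Var}(y_i^t)=\Sigma_{ii}+\operatorname{Var}(a_i'x^t)u_iu_i'$, the Sherman–Morrison formula and Lemma S1(a) give $\hat d_i=d_i+o_P(1)$, where $d_i=\Sigma_{ii}^{-1}u_i/J_i$. Note that $\operatorname{Var}(d_i'\varepsilon_i^t)=1/J_i$.

In regime (ii), take $m=\lceil(nb\log k)^{1/2}\rceil$. Then $m/n\to0$ and $\Delta\to0$. Since $\rho=0$, the argument of Step 1 shows that the last two averages in (S3.2) are $O_P(\Delta/\sqrt n)$. Therefore

$$\hat a_{ij}-a_{ij}=\kappa_j^{-2}\big\langle(\pi_j'K_j^{-1}w_j^t)(d_i'\varepsilon_i^{t+1})\big\rangle+o_P(n^{-1/2}).$$

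In regime (i), take $m=n$. The residual instrument is $z^t=\eta_j^t+(u'v)\delta_*'x^{t-1}$, where $\delta_*=a_j-\tilde a_j\in\mathcal D$. The averages $\langle\eta_j^tx_l^t\rangle$ for $l\ne j$, and $\langle x_l^{t-1}\varepsilon_i^{t+1}\rangle$ for all $l$, have mean zero. By Lemma S1(a), their maximum is $O_P(\sqrt{\log k/n})$. The $\ell_1$ bound defining $\mathcal D$ gives

$$\langle\eta_j^t\,\delta'x^t\rangle=O_P(r^2),\qquad\langle(\delta_*'x^{t-1})\varepsilon_i^{t+1}\rangle=O_P(r^2).$$

By (S1.2) and the Cauchy–Schwarz inequality, $\langle(\delta_*'x^{t-1})(\delta'x^t)\rangle=O_P(r^2)$ and $\langle z^tx_j^t\rangle=\sigma_j^2+o_P(1)$. Since $r^2=o(n^{-1/2})$,

$$\hat a_{ij}-a_{ij}=\sigma_j^{-2}\big\langle\eta_j^t\,(d_i'\varepsilon_i^{t+1})\big\rangle+o_P(n^{-1/2}).$$

In either regime, multiply the leading term by $\sqrt{\mathcal I(P)}$. It becomes an average of products $X^tY^{t+1}$, where $X^t$ and $Y^t$ are standard normal linear functions of $\varepsilon^t$. These products are martingale differences with bounded fourth moments, and their conditional variances $(X^t)^2$ average to one in probability. The martingale central limit theorem gives an $N(0,1)$ limit along every sequence of models in the class. ∎

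### S4. The unfavorable models

Assume D1 and D2 throughout this section.

**The base model.** Partition the series uniformly at random into sets $\mathcal V_1,\mathcal V_2,\mathcal V_3$, the first two of size $\lfloor k/3\rfloor$. A pair $(i,j)$ with $i\ne j$ lies in $\mathcal V_1\times\mathcal V_2$ with probability at least $1/16$. We can therefore fix a partition for which $\mathcal E'=\mathcal E\cap(\mathcal V_1\times\mathcal V_2)$ satisfies $|\mathcal E'|\ge\max(1,|\mathcal E|/16)$.

Within $\mathcal V_3$, choose $N=\lfloor k/12\rfloor$ disjoint pairs $(l,\bar l)$ of series, all of one frequency. Call $l$ the parent and $\bar l$ the child.

Let $\Omega_l=\Omega$ for monthly series and $\Omega_l=1$ for quarterly series, where $\Omega$ is the block defining $\kappa$. The base model $P_0$ has $\Sigma=\operatorname{diag}(\Omega_1,\dots,\Omega_k)$ and $a_{\bar ll}=1/12$ for each of the $N$ pairs. All other entries of $A$ are zero. A superscript $0$ marks quantities computed in this model, with $\kappa_l^0=0$ for quarterly $l$.

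Whiten each block $y_l^t$ by $\Omega_l^{-1/2}$. Its coordinate along $\Omega_l^{-1/2}u_l$ is

$$g_l^t=u_l'\Omega_l^{-1}y_l^t/\sqrt{J_l^0}.$$

By (2.1), this coordinate has conditional mean $\sqrt{J_l^0}\,a_l'x^{t-1}$, and the coordinates orthogonal to it contain only noise. By (2.2), one of these, denoted $e_l^t$, can be chosen so that

$$x_l^t=\gamma_lg_l^t+\kappa_l^0e_l^t,\qquad\gamma_l=u_l'v_l/\sqrt{J_l^0},\qquad\gamma_l^2+(\kappa_l^0)^2=(\sigma_l^0)^2.$$

For quarterly $l$, let $e_l^t$ be an independent standard normal sequence appended to the data. The quantities $J_l^0$, $\sigma_l^0$ and $\gamma_l$ lie in $[c,C]$.

For each parent $l$, put $\xi_l^t=x_l^{t-1}/\sigma_l^0$ and $\omega_l^t=\eta_{\bar l}^t/\sigma_l^0$. These are independent standard normal variables. The standardized version of $x_{\bar l}^t$ is

$$\zeta_l^t=\varrho_1\xi_l^t+\varrho_2\omega_l^t,\qquad\varrho_1^2+\varrho_2^2=1,\qquad\varrho_1/\varrho_2=u_l'v_l/12.$$

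In particular, $\varrho_1,\varrho_2\ge c$.

**The perturbation.** Let $s=\min(b-1,\lfloor n/\log k\rfloor)$. Then $1\le s\le k^\nu$ and $r^2\le2s\log k/n$. Form $s$ disjoint groups of $\lfloor N/s\rfloor\ge k/(48s)$ parents each. Let $S$ contain one parent from each group. Write $\xi_S^t=s^{-1/2}\sum_{l\in S}\xi_l^t$, and define $\omega_S^t$ and $\zeta_S^t$ in the same way.

Fix $(i,j)\in\mathcal E'$. For a small constant $c_3$, take numbers satisfying

$$|a|\le c_3,\qquad|\alpha_1|,|\alpha_2|,|\beta|\le c_3r,\qquad|\alpha_2|\le\rho/M, \tag{S4.1}$$

with $\alpha_2=0$ if $j$ is quarterly. Define $P_S$ by changing three coordinates of $P_0$:

$$\begin{aligned}
g_j^t&=\alpha_1\xi_S^t+(1-\alpha_1^2)^{1/2}X_1^t,\\
e_j^t&=\alpha_2\omega_S^t+(1-\alpha_2^2)^{1/2}X_2^t,\\
g_i^{t+1}&=\beta\zeta_S^t+\sqrt{J_i^0}\,a\,x_j^t+\varsigma X_3^{t+1}.
\end{aligned} \tag{S4.2}$$

Here the $X$'s are new independent standard normal variables, and $\varsigma\in(0,1]$ makes the variance of $g_i^{t+1}$ equal to one.

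A direct calculation shows that $Z^t=(g_j^t,e_j^t,g_i^{t+1})'$ has covariance

$$\Lambda=\begin{pmatrix}I_2&\psi\\ \psi'&1\end{pmatrix},\qquad
\psi=\sqrt{J_i^0}\,a\begin{pmatrix}\gamma_j\\ \kappa_j^0\end{pmatrix}+\beta\begin{pmatrix}\varrho_1\alpha_1\\ \varrho_2\alpha_2\end{pmatrix}. \tag{S4.3}$$

Thus weak lagged paths can cancel the first coordinate of $\psi$. Cancelling the second requires error correlation.

**Reduction to independent observations.** Let $D^t$ collect the parents at time $t-1$, the series in $\mathcal V_1$ at time $t+1$, and all other series at time $t$. Under $P_0$ and every $P_S$, the vectors $D^t$ are i.i.d. The observed sample is a function of the $n'=n+3$ vectors $D^{-1},\dots,D^{n+1}$. From now on, all laws refer to these vectors.

Let $\bar P_{ij}$ be the uniform mixture of the $P_S$. Let $Q_{ij}(\psi)$ be the law under which $Z^t\sim N(0,\Lambda)$, independently of the other coordinates of $D^t$, which have their $P_0$ law. In particular, $Q_{ij}(0)=P_0$.

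**Lemma S3.** *For $c_3$ sufficiently small, $P_0$ and all $P_S$ belong to $\mathcal P(b,\rho,\kappa)$. Under $P_S$, we have $a_{ij}=a$, $J_i\ge J_i^0$, and $\kappa_l=\kappa$ for every monthly $l$. Moreover,*

$$\|\bar P_{ij}-Q_{ij}(\psi)\|_{\rm TV}\le\chi_k.$$

*Proof. Membership.* The system (S4.2) has the form (2.1). Row $j$ of $A$ has at most $s$ nonzero entries, row $i$ has at most $s+1\le b$, and $a_{ij}=a$. Also

$$\|A\|\le1/12+C(|\alpha_1|+|\beta|+|a|)\le1/6.$$

Hence $\|W\|\le1/2$, and the stability requirements of B1 hold because $M\ge4$.

The whitened error covariance differs from the identity in three ways:

- The variance in direction $g_j$ is reduced by $\alpha_1^2$.
- The variance in direction $g_i$ is reduced by $1-\varsigma^2\le Cc_3^2$.
- The orthogonal unit directions $e_j$ and $\omega_S$ have covariance $\alpha_2$.

The whitened covariance is thus within $1/2$ of the identity, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. The off-diagonal part of $\Sigma$ has norm at most $M|\alpha_2|/2\le\rho$.

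Each diagonal block changes only by a multiple of $u_lu_l'$. For monthly $l$, this leaves $H'\Sigma_{ll}$, and hence $\kappa_l$, unchanged. Finally, $J_i=J_i^0/\varsigma^2\ge J_i^0$. The model $P_0$ is the case in which all four parameters vanish.

*Distance.* Write $Q=Q_{ij}(\psi)$. The coordinates of $D^t$ outside $Z^t$ have the same law under $P_S$ and $Q$. Under $P_S$, the conditional law of $Z^t$ given those coordinates depends only on $(\xi_S^t,\omega_S^t)$. The likelihood ratio for one observation is therefore that of the vector $(\Lambda^{-1/2}Z^t,\xi^t,\omega^t)$.

This vector is standard normal under $Q$. Under $P_S$, its covariance is $I+\Xi_S$, where

$$\Xi_S=\begin{pmatrix}0&B_S'\\B_S&0\end{pmatrix},\qquad B_S=\frac1{\sqrt s}\begin{pmatrix}1_S&0\\0&1_S\end{pmatrix}B.$$

Here $1_S$ is the indicator vector of $S$, and $B=\operatorname{Cov}\{(\xi_S^t,\omega_S^t)',\Lambda^{-1/2}Z^t\}$. By (S4.1) and (S4.2), $B$ does not depend on $S$, and $\|B\|_F^2\le Cc_3^2r^2\le1/2$.

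Let $\phi_\Gamma$ denote the $N(0,\Gamma)$ density. For symmetric $\Xi$ and $\tilde\Xi$ of norm less than one, Gaussian integration gives

$$\int\frac{\phi_{I+\Xi}\,\phi_{I+\tilde\Xi}}{\phi_I}=\det(I-\Xi\tilde\Xi)^{-1/2}. \tag{S4.4}$$

For two sets $S$ and $T$, we have $B_S'B_T=(|S\cap T|/s)B'B$. Consequently,

$$\mathbb E_Q\Big(\frac{dP_S}{dQ}\frac{dP_T}{dQ}\Big)=\det\Big(I-\frac{|S\cap T|}sB'B\Big)^{-n'}\le\exp\Big(\frac{2n'\|B\|_F^2}{s}|S\cap T|\Big)\le k^{(1/2-\nu)|S\cap T|}.$$

The last inequality uses $r^2\le2s\log k/n$ and a sufficiently small $c_3$.

For independent uniform $S$ and $T$, the overlap is binomial with $s$ trials and success probability at most $48s/k$. Thus

$$1+\chi^2(\bar P_{ij},Q)\le\big(1+48s\,k^{-1/2-\nu}\big)^s\le\exp(48k^{\nu-1/2}).$$

Total variation is at most half the square root of the chi-squared divergence, which completes the proof. ∎

### S5. Proofs of the lower bounds

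**Proof of Theorem 2(b).** For a sufficiently small $c_4$, consider three choices of parameters.

1. Take $a=c_4\sqrt{L/n}$ and $\alpha_1=\alpha_2=\beta=0$.

2. Take $a=c_4\min\{r^2,\sqrt{L/n}/\kappa_{\mathcal E}\}$, $\beta=c_3r$, $\alpha_2=0$ and
$$\alpha_1=-\sqrt{J_i^0}\,a\gamma_j/(\beta\varrho_1).$$
Then $\psi=(0,\sqrt{J_i^0}\,a\kappa_{\mathcal E})'$.

3. If $\kappa_{\mathcal E}>0$, take $a=c_4\min\{r^2,\rho r/\kappa\}$. Define $\beta$ and $\alpha_1$ by the formulas in choice 2, and put
$$\alpha_2=-\sqrt{J_i^0}\,a\kappa/(\beta\varrho_2).$$
Then $\psi=0$.

Each choice satisfies (S4.1) and $\|\psi\|^2\le Cc_4^2L/n$. At least one has $a\ge c_4\Psi/3$. Use that choice for all $(i,j)\in\mathcal E'$, and write $\psi_{ij}$ for the resulting vector.

Let $\bar Q$ be the average of $Q_{ij}(\psi_{ij})$ over $\mathcal E'$. On the whitened coordinates of $\mathcal V_1\cup\mathcal V_2$, the law $Q_{ij}(\psi_{ij})$ has covariance $I+\Xi_{ij}$, where $\Xi_{ij}=p_{ij}h_i'+h_ip_{ij}'$. Here $h_i$ is the unit vector of the coordinate $g_i$, and $p_{ij}$ places $\psi_{ij}$ in the coordinates $(g_j,e_j)$.

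For two distinct pairs, the product of the corresponding matrices $\Xi$ has square zero. By (S4.4), the cross moment of their likelihood ratios under $P_0$ equals one. For equal pairs, it is $(1-\|\psi_{ij}\|^2)^{-n'}$. Hence

$$\chi^2(\bar Q,P_0)\le\frac{\exp(Cc_4^2L)-1}{|\mathcal E'|}\le\frac1{100},$$

because $\log(1+|\mathcal E'|/100)\ge cL$ and $c_4$ is small.

By Lemma S3, the average of the $\bar P_{ij}$ is within $1/20+\chi_k\le1/10$ of $P_0$ in total variation, for $k_0$ large. Every component of this mixture lies in $\mathcal P$ and has an entry on $\mathcal E$ of size at least $c_4\Psi/3$. This proves the testing bound with $c=c_4/3$. The estimation bound follows by using the test $1\{\max_{\mathcal E}|\hat a_{ij}|\ge c\Psi/2\}$. ∎

**Lower bound in Theorem 3.** Take $\mathcal E=\{(i,j)\}$ and fix $h\in\mathbb R$. Write $\mathcal I^0=\mathcal I(P_0)$ and $a=h/\sqrt{n'\mathcal I^0}$.

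In regime (i), take $\alpha_1=\alpha_2=\beta=0$. Under $Q_{ij}(\psi)$, the pair $(x_j^t/\sigma_j^0,g_i^{t+1})$ has correlation $h/\sqrt{n'}$.

In regime (ii), define $\beta$, $\alpha_1$ and $\alpha_2$ as in choice 2 above. Then $\alpha_1=O\{1/(r\sqrt n)\}=o(r)$, so (S4.1) holds eventually. Under $Q_{ij}(\psi)$, the pair $(e_j^t,g_i^{t+1})$ has correlation $h/\sqrt{n'}$.

In both regimes, the remaining coordinates are independent of this pair and have a law free of $h$. Thus, up to an independent randomization, the experiment consists of $n'$ observations from a standard bivariate normal law with correlation $h/\sqrt{n'}$. Denote its law by $Q_h$.

This model is differentiable in quadratic mean, with Fisher information one at zero. The local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11) gives, for any statistics $T_n$ and any $\tau'>0$,

$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{h\in F}Q_h(|T_n-h|>\tau')\ge2\{1-\Phi(\tau')\}.$$

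Apply this to $T_n=\sqrt{n'\mathcal I^0}\,\hat a$ with $\tau'>\tau$. By Lemma S3, each $Q_h$ is within $\chi_k\to0$ of a mixture of models in $\mathcal P(b,0,\kappa)$. These models all have $a_{ij}=a$ and $\mathcal I(P)\ge\mathcal I^0$. Since $n/n'\to1$, letting $\tau'\downarrow\tau$ proves the bound. ∎

**Proof of Theorem 4.** Take $\mathcal E=\{(i,j)\}$. Let $P^{(a)}$ be the model (S4.2) with $\alpha_1=\alpha_2=\beta=0$. It satisfies (a) and coincides with its own law $Q_{ij}(\psi)$.

For (b), use (S4.2) with $a'$ in place of $a$, and with

$$\beta=c_3r,\qquad\alpha_2=0,\qquad\alpha_1=\frac{\sqrt{J_i^0}\,(a-a')(\sigma_j^0)^2}{\beta\varrho_1\gamma_j}.$$

These values satisfy (S4.1) with $\rho=0$, provided that $c$ is small. Let $Q$ be the corresponding law $Q_{ij}(\psi)$. By (S4.3), under $Q$,

$$\operatorname{Cov}(x_j^t,g_i^{t+1})=\gamma_j\psi_1+\kappa_j^0\psi_2=\sqrt{J_i^0}\,a\,(\sigma_j^0)^2.$$

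This is also the value of the covariance under $P^{(a)}$.

An equation-wise statistic depends on $Z^t$ only through $(x_j^t,g_i^{t+1})$. It therefore has the same distribution under $Q$ and $P^{(a)}$. By Lemma S3, the average of $\mathbb E_{P_S}\varphi$ over $S$ is at least $\mathbb E_{P^{(a)}}\varphi-\chi_k$. Some $P_S$ satisfies (b).

Now take $a=0$, $a'=cr^2$ and $\varphi=1\{|\hat a|<cr^2/2\}$. It follows that every equation-wise estimator has error at least $cr^2/2$, with probability at least $(1-\chi_k)/2$, under some model in the class. Theorem 2(b) supplies the lower bound $cn^{-1/2}$. The estimator in Step 2 of Section S3 is equation-wise and attains $C(n^{-1/2}+r^2)$. ∎
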